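# Search Deterrence in Market Equilibrium: Competition in Menus of Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a search market in which every seller may commit to any deterministic menu of options, each consisting of a nonrefundable deposit and a strike price. Customers visit a continuum of sellers one at a time until they stop or reach a geometric deadline. A visitor privately knows both his valuation and the best option he already holds. For every continuous positive valuation density on $[0,1]$, an equilibrium exists, possibly with different sellers using different menus. For uniform valuations and a search cost below $1/8$, every equilibrium has higher prices, lower consumer surplus and lower total surplus than the posted-price equilibrium. In that case we also construct an equilibrium explicitly, provided the continuation probability is at most $0.95$ or the search cost is at least $0.005$. Finally, let the mean number $N$ of further search opportunities grow, with search cost $O(N^{-2})$. Industry profit is then $O(1/N)$ under posted prices, but at least of order $(\ln N)/N$ in every equilibrium with options. For uniform valuations it is asymptotic to $(e/2)(\ln N)/N$, and almost all of it consists of forfeited deposits.

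## 1. Introduction

Hu and Xiao (2025) consider a seller whose customer may go on to search elsewhere. When valuations have an increasing failure rate, they show that her optimal mechanism is a menu of American options. Their seller is the customer's first stop, and the alternatives he finds later are exogenous. In a market, however, those alternatives belong to other sellers, who have the same reason to demand deposits. What happens when all of them do? Does competition undo search deterrence?

Two difficulties arise. First, a customer may arrive holding a rival's option, so his private information is two-dimensional. Second, the distribution of the options customers hold and the value of further search both depend on all the menus. An equilibrium is therefore a fixed point in a space of mechanisms.

We address these questions in a market with a continuum of sellers, independent valuations and geometric deadlines. Sellers use deterministic menus and do not observe a customer's search. Our method is to index each contract by the continuation value it delivers. With uniform valuations, revenue then becomes an integral of one-variable objectives, and the value of search cancels from the equation governing customer traffic. We obtain four results.

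1. **Optimal menus.** Suppose valuations are uniform and a log-concavity condition on customer traffic holds. Then each optimal deposit equals the average gain of the customers who pay it (Theorem 1).
2. **Equilibrium.** An equilibrium exists for every continuous positive density (Theorem 2). For uniform valuations, outside a corner of the parameter space in which both search frictions are small, one equilibrium is generated by the parameter-free equation $a(x)=x+\max_{0\le t\le x}(x-t)a(t)$ (Theorem 3).
3. **Welfare.** Suppose valuations are uniform and the search cost is below $1/8$. In every equilibrium, every buyer pays more than he would under posted prices, even before forfeited deposits are counted. Consumer surplus and total surplus are strictly lower (Theorem 4).
4. **Profit.** Let $N\to\infty$ with search cost $O(N^{-2})$. In every equilibrium, profit exceeds posted-price profit by a factor of order at least $\ln N$. For uniform valuations we find the exact rates (Theorem 5). A customer then signs about $\frac12\ln N$ contracts, pays about $e/N$ for each, and exercises only the last.

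Thus profit still vanishes with the search frictions, but the sellers' relative gain from deposits grows without bound.

## 2. Literature Review

The closest papers are Armstrong and Zhou (2016) and Hu and Xiao (2025). Armstrong and Zhou show that a monopolist's optimal mechanism involves deposits. For competing sellers they study particular tactics, such as exploding offers and buy-now discounts, and find that prices often rise although sellers may lose. Hu and Xiao solve the monopoly problem with many periods and general recall, and Lu and Wang (2021) treat search for a lower price. Search deterrence with an endogenous order of visits is studied in arXiv:2512.08136. We know of no earlier solution of a search market in which all sellers choose arbitrary menus of options.

Option menus go back to the sequential screening models of Courty and Li (2000) and Eső and Szentes (2007). Ball, Kattwinkel and Knoepfle (2026) study two firms that offer such menus simultaneously, without search. An option already in hand plays the role of the random outside utility in Rochet and Stole (2002), although here its distribution is endogenous.

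Our benchmark is the model of Wolinsky (1986) with a random deadline. The flow accounting in Lemma 2 follows the approach of Burdett and Mortensen (1998) to on-the-job search.

## 3. Model

There is a continuum of sellers with zero cost, and a unit mass of risk-neutral customers per seller. Each customer wants one unit, and buying nothing is worth zero. He visits randomly drawn sellers one at a time, and the first visit is free. At each visit he privately learns a valuation $u$. Valuations are independent draws from a distribution $F$ on $[0,1]$ with a continuous density $f$, where $0<f_0\le f\le f_1$.

After each visit, the customer runs out of time with probability $1-\delta\in(0,1)$. Otherwise he may stop or pay $s>0$ for another visit. Write
$$N=\frac{\delta}{1-\delta},\qquad \sigma=\sqrt{2s}.$$

Each seller commits to a *menu*, a nonempty compact set of contracts $(D,p)\in[0,1]^2$. During his visit the customer may sign one contract. He pays the deposit $D$ at once and may later return, at no cost, to buy at the strike price $p$. A posted price is the contract $(0,p)$, an exploding offer is $(D,0)$, and a buy-now discount combines the two.

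Menus cover every deterministic mechanism in which the seller never pays the customer and can tell a first visit from a return, but observes nothing else about his search. In such a mechanism, his conduct during the visit fixes the least he must pay to end without the product and the least he must pay to end with it. These amounts are $D$ and $D+p$.

The customer's *fallback* $z$ is the largest of zero and the values $u-p$ of the options he holds. His value $\phi(z)$ on leaving a seller satisfies
$$\phi(z)=(1-\delta)z+\delta\max\{z,\ \mathbb E[\phi(z)\vee V(u)]-s\},\qquad V(u)=\max_{(D,p)}\{\phi((u-p)^+)-D\}.\tag{1}$$
The expectation is over the next seller's menu and the next valuation.

We call $x=\phi(z)-\phi(0)$ the customer's *level*. It lies in $[0,\bar x]$, where $\bar x=1-\phi(0)$. Let $v(u)=(V(u)-\phi(0))^+$. The customer signs or searches only when doing so is strictly better, so he signs exactly when $v(u)>x$. Among tied contracts, he takes the one $(D_u,p_u)$ that the seller designates. We require $p_u$ to be nonincreasing where $v(u)>0$. Because $\phi$ is convex, designating the lowest optimal strike always meets this requirement. Define
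$$S(x)=\mathbb E(v-x)^+,\qquad B(x)=\mathbb P(v>x),\qquad \xi=\inf\{x\ge0:S(x)\le s\}.$$

Let $\mathcal P$ be the set of convex functions on $[0,1]$ with slopes in $[1-\delta,1]$ and value $1$ at $1$. For $\phi\in\mathcal P$, let $Z(x)$ be the fallback whose level is $x$. Let $\omega$ be the left derivative of $Z$, with $\omega(0)=\omega(0+)$. Then $\omega$ is nonincreasing, $1\le\omega\le1+N$, and $\int_0^{\bar x}\omega=1$.

**Lemma 1.** *For any distribution of menus, (1) has a unique continuous solution, and it lies in $\mathcal P$. A customer who has time left searches exactly when $x<\xi$. Moreover, $\omega=1+NB$ below $\xi$ and $\omega=1$ above $\xi$. A newly signed option of level $x\ne\xi$ is exercised with probability $1/\omega(x)$.*

Let the *traffic* $M(x)$ be the mass of visits per seller by customers of level at most $x$. A menu earns
$$R=\int_{\{v(u)>0\}}M(v(u))\,[D_u+p_u\phi'(u-p_u)]\,dF(u).\tag{2}$$
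A single seller affects neither $M$ nor customers' beliefs about other sellers. An *equilibrium* is a distribution of menus, almost all of which maximize (2) given the $\phi$ and $M$ that the distribution induces. The common revenue $\Pi$ is also industry profit per customer.

## 4. The Seller's Problem

We index a contract by the level $X$ to which it takes the customer. A *schedule* is a function $U$ on $[0,1]$ with $U(0)=0$ such that both $U(X)$ and $D(X)=X-U(X)$ are nondecreasing. Only its values on $[0,\bar x]$ matter. The set $\mathcal U$ of schedules is convex and compact. Define
$$\tau(X)=1-\int_X^{\bar x}\omega\,dU,\qquad p(X)=\int_X^{\bar x}\omega\,dD,\qquad w=U(\bar x),$$
$$A(x)=\int_0^xM,\qquad \rho(x)=\frac{A(x)}{M(x)}.$$
Let $\nu$ be the measure on $(0,\bar x]$ with $\nu([X,\bar x])=\omega(X)$. It has an atom at $\bar x$.

**Theorem 1.** *Fix any $\phi\in\mathcal P$ and any continuous nondecreasing $M$ with $M(0)>0$.*

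*(a) For every menu there is a schedule under which valuation $\tau(X)$ chooses the contract $(D(X),p(X))$ and has $v=U(X)$. Every schedule arises from a menu in this way. Revenue is*
$$R(U)=\int_0^{\bar x}f(\tau)\,(\omega D+p)\,dA(U).\tag{3}$$

*(b) If $F$ is uniform, then*
$$R(U)=\int (X-U(X))\,A(U(X))\,d\nu(X).\tag{4}$$
*If also $\rho$ is nondecreasing, that is, $A$ is log-concave, then the schedule with $D=\rho(U)$ is optimal.*

*(c) Let $F$ be uniform. Suppose $\ell_-\le\rho\le\ell_+$, where $\ell_\pm$ are continuous, nondecreasing and zero at zero. Then every optimal schedule satisfies $\ell_-(U)\le D\le\ell_+(U)$ on the support of $\nu$.*

The quantity $\rho(U)$ is the mean of $U-x$ among visitors with $x\le U$. The rule in part (b) therefore equates each deposit with the average gain of those who pay it. If all visitors are on their first visit, then $\rho(U)=U$ and $p_u=1-u$. This is the strike price $\bar F(u)/f(u)$ of Hu and Xiao (2025).

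## 5. Market Equilibrium

From now on, $\mathbb E$ applied to a schedule averages over sellers. Let
$$C(x)=\mathbb E\int_0^{\bar x}\mathbb 1\{U(X)\le x<X\}\,f(\tau)\,\omega\,dA(U).$$

**Lemma 2.** *The following hold for any distribution of menus.*

*(a) Traffic satisfies $M(0)\ge1$ and*
$$M(x)=M(0)+N\,\mathbb E\int_0^{x\wedge\xi}f(\tau)\,dA(U).\tag{5}$$
*In particular, $M$ is Lipschitz and $M'\le Nf_1M$.*

*(b) Average deposit revenue is $\int_0^{\bar x}C$, and $C(x)\le f_1\omega(x)M(x)\,\mathbb ED(x)$. For $x<\xi$,*
$$\omega(x)M(x)+NC(x)=1+N.\tag{6}$$

*(c) If $\xi>0$, then $\omega$ is strictly decreasing on $[0,\xi]$, with $-\omega'\le Nf_1\omega$ there, and $1<\omega(\xi)\le1+N\sqrt{2f_1s}$.*

*(d) If $F$ is uniform, then $S(x)=\frac12\mathbb E[((w-x)^+)^2]$ for $x\ge\xi$.*

**Theorem 2.** *An equilibrium exists for all $F$, $\delta$ and $s$ as in Section 3. If $F$ is uniform and $s<1/8$, then $\xi>0$ in every equilibrium.*

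For uniform valuations, $\omega$ appears neither in (5) nor in the rule $D=\rho(U)$. Combining the two and rescaling leads to
$$a(x)=x+\max_{0\le t\le x}(x-t)\,a(t).\tag{7}$$

**Lemma 3.** *Equation (7) has a unique continuous solution on $[0,\infty)$. There is $x^*>0$ such that $a$ is continuously differentiable and log-concave on $[0,x^*]$, with $a'(x^*)=10$ and $a(x^*)>19$. For $x\le x^*$, the maximizer $t$ satisfies $x=t+a(t)/a'(t)$ and $a'(x)=1+a(t)$.*

**Theorem 3.** *Let $F$ be uniform, $s<1/8$ and $N(1-10\sigma)\le19$. The last condition holds whenever $\delta\le0.95$ or $s\ge0.005$. Then there is an equilibrium in which all sellers use the same menu, $0<\xi\le x^*/N$, and the contract with net value $U$ carries the deposit*
$$D=\frac{a(N(U\wedge\xi))}{N\,a'(N(U\wedge\xi))}+(U-\xi)^+.$$
*Customers who sign a contract with $X<\xi$ continue to search if they have time. Those who sign one with $X\ge\xi$ stop and pay the total price $\sigma+a(N\xi)/(Na'(N\xi))$.*

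Given $\xi$, the strike prices follow from $\omega=1+NB$ and the definition of $p(X)$. The threshold $\xi$ itself solves the scalar equation $\int_0^{\bar x}\omega=1$.

## 6. Impact of Options on Prices, Welfare and Profit

In the benchmark market, each seller may offer only one contract of the form $(0,p)$. A *posted-price equilibrium* is an equilibrium of that market in which all sellers charge the same price $p^\circ$. Define the strictly increasing functions
$$h(x)=\frac{1-e^{-Nx}}N,\qquad \alpha(x)=x+2\sigma+h(x),\qquad \beta(x)=\frac{(1+N\sigma)(e^{Nx}-1)}N-x.$$

**Proposition 1.** *(a) If $F$ is uniform and $s<1/8$, there is a unique posted-price equilibrium. Its price is $p^\circ=\sigma+h(k)$ and it has $\phi(0)=\beta(k)$, where $\alpha(k)+\beta(k)=1$.*

*(b) For general $F$, and $s$ below a bound depending only on $F$, every posted-price equilibrium has*
$$p^\circ\le\frac{1+N\sqrt{2f_1s}}{f_0(1+N)}.$$

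The next two results cover all equilibria. They do not need the restriction $N(1-10\sigma)\le 19$ of Theorem 3.

**Theorem 4.** *Let $F$ be uniform and $s<1/8$. In every equilibrium, signed contracts have $D>0$ and $D+p>p^\circ$. Consumer surplus and total surplus are both strictly lower than in the posted-price equilibrium.*

**Theorem 5.** *Fix $F$, let $N\to\infty$ with $s=O(N^{-2})$, and take any equilibrium of each market.*

*(a) Profit in any posted-price equilibrium is $O(1/N)$, whereas*
$$\liminf\frac{N\,\Pi}{\ln N}\ge\frac{f_0}{f_1(f_0+ef_1)}.$$

*(b) If $F$ is uniform, then the following rates hold.*

| | Options | Posted prices |
|---|---|---|
| Profit | $\sim\frac e2\frac{\ln N}N$ | $O(1/N)$ |
| $1-$ consumer surplus | $\sim e\frac{\ln N}N$ | $\sim\frac{\ln N}N$ |
| $1-$ total surplus | $\sim\frac e2\frac{\ln N}N$ | $\sim\frac{\ln N}N$ |

*With options, the expected number of contracts a customer signs is asymptotic to $\frac12\ln N$. The share of profit that comes from forfeited deposits tends to one.*

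A customer who may run out of time keeps insuring himself with successively better fallbacks. Under posted prices this insurance is free, and only the seller he finally chooses is paid. With options he pays for each improvement. Competition reduces each payment to order $1/N$, but the number of payments grows like $\ln N$.

## 7. Conclusion

Option menus remain tractable when every seller in a search market uses them. With uniform valuations and active search they harm customers in every equilibrium, and as frictions vanish they shift almost all profit from sales to forfeited deposits.

Several questions remain open. We have not proved uniqueness of equilibrium, or that the explicit menu is an equilibrium outside the range of Theorem 3. The welfare ranking and the exact constants are proved only for uniform valuations. Our sellers also cannot offer lotteries or condition on the length of a customer's search. These instruments are worthless to the monopolist of Hu and Xiao (2025), but we make no such claim for sellers whose visitors hold private fallbacks.

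## References

Armstrong M, Zhou J (2016) Search deterrence. *Rev. Econom. Stud.* 83(1):26–57.

Ball I, Kattwinkel D, Knoepfle J (2026) Competitive sequential screening. Working paper.

Burdett K, Mortensen DT (1998) Wage differentials, employer size, and unemployment. *Internat. Econom. Rev.* 39(2):257–273.

*Competition for being visited first and ordered search deterrence* (2025). arXiv:2512.08136.

Courty P, Li H (2000) Sequential screening. *Rev. Econom. Stud.* 67(4):697–717.

Eső P, Szentes B (2007) Optimal information disclosure in auctions and the handicap auction. *Rev. Econom. Stud.* 74(3):705–731.

Hu Z, Xiao Y (2025) Optimal dynamic mechanism under customer search. *Oper. Res.* 73(4):2045–2060.

Lau KS, Rao CR (1982) Integrated Cauchy functional equation and characterizations of the exponential law. *Sankhyā A* 44:72–90.

Lu J, Wang Z (2021) Optimal selling mechanisms with buyer price search. *J. Econom. Theory* 196.

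Rochet JC, Stole LA (2002) Nonlinear pricing with random participation. *Rev. Econom. Stud.* 69(1):277–311.

Wolinsky A (1986) True monopolistic competition as a result of imperfect information. *Quart. J. Econom.* 101(3):493–511.

# Appendices

## A. Proofs

Derivatives of Lipschitz functions are understood almost everywhere.

### Proof of Lemma 1

The right side of (1) is a contraction on $C[0,1]$ that preserves the closed set $\mathcal P$. This gives the first claim.

Subtracting $z$ from (1) gives $\phi-z=\delta(\phi-z+S(x)-s)^+$, whose solution is
$$\phi(z)-z=N(S(x)-s)^+.\tag{8}$$
Search is therefore strictly better exactly when $S(x)>s$. Equation (8) also gives $Z(x)=x+\phi(0)-N(S(x)-s)^+$. Where $v$ is positive it is strictly increasing, so $B$ is continuous and $S'=-B$. The formulas for $\omega$ follow.

Every contract signed raises the fallback. An option is thus exercised exactly when no later contract is signed. Above $\xi$ this is certain. Below $\xi$ its probability $q$ solves $q=1-\delta+\delta(1-B)q$, so $q=1/\omega$. □

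### Proof of Theorem 1

(a) Take a menu. The function $v$ is convex and continuous, with $v(0)=0$. Where $v(u)>0$, put $X_u=\phi(u-p_u)-\phi(0)$. Both $X_u$ and $v(u)$ are strictly increasing. Their difference $D_u$ is nondecreasing, since a contract with a weakly lower strike and a strictly lower deposit would be preferred by everyone.

Set $U(X)=\sup\{v(u):X_u\le X\}$, with $\sup\emptyset=0$. Because $v$ is continuous, $U$ is constant across gaps in the range of $X_u$. Hence $U\in\mathcal U$.

By the envelope theorem, $v'(u)=1/\omega(X_u)$. The map $u\mapsto X_u$ therefore carries $du$ to $\omega\,dU$. It follows that $u=\tau(X_u)$ and $p_u=\tau(X_u)-Z(X_u)=p(X_u)$. The same change of variables turns (2) into (3).

Conversely, take $U\in\mathcal U$ and offer all the contracts $(D(X),p(X))$. If valuation $\tau(X)$ takes contract $X'$, the option is worth $Z(X')+\int_{X'}^X\omega\,dU$. For $t>X'$ we have $D(X')+U(t)\le t$, and for $t<X'$ the inequality is reversed. Since $\omega$ is nonincreasing, in either case
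$$Z(X')+\int_{X'}^X\omega(t)\,dU(t)\le Z(X')+\int_{X'}^X\omega(D(X')+U(t))\,dU(t)=Z(D(X')+U(X)).$$
Contract $X'$ thus has net value at most $U(X)$, and contract $X$ attains it. Valuations at most $\tau(0)$ have $v=0$ by monotonicity.

(b) Integration by parts gives $\int p\,dA(U)=\int\omega A(U)\,dD$. Hence $R=\int\omega\,d[DA(U)]$, which equals (4) by Fubini's theorem. Now
$$\frac{d}{dt}\,(X-t)A(t)=M(t)\,(X-t-\rho(t)).\tag{9}$$
If $\rho$ is nondecreasing, the equation $X=U+\rho(U)$ defines a schedule. By (9), it maximizes the integrand of (4) at every $X$.

(c) Define schedules $U_\pm$ by $X=U_\pm+\ell_\pm(U_\pm)$. The derivative (9) is positive for $t<U_+(X)$ and negative for $t>U_-(X)$. Replacing $U$ by the schedule $(U\vee U_+)\wedge U_-$ therefore strictly raises the integrand wherever it changes $U$. That set is open, so for optimal $U$ it misses the support of $\nu$. □

### Proof of Lemma 2

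We use the change of variables in the proof of Theorem 1(a), which does not depend on $M$.

(a) All first visits occur at level zero, so $M(0)\ge1$. No later visit occurs at a level of $\xi$ or more. A visit at a level in a Borel set $I\subset(0,\xi)$ follows either a visit at that level with no signing, or the signing of a contract with $X\in I$. Hence
$$\int_I dM=\delta\int_I(1-B)\,dM+\delta\,\mathbb E\int_I f(\tau)\,\omega\,dA(U).$$
Since $1-\delta+\delta B=(1-\delta)\omega$, this says $\omega\,dM=N\omega\,\mathbb E[f(\tau)\,dA(U)]$. Cancelling $\omega$ gives (5). The bound on $M'$ follows from $U'\le1$ and $U(x)\le x$.

(b) Integrating the indicator in $C$ over $x$ gives $D(X)$, which proves the first claim. Where the indicator is one, $\omega(X)\le\omega(x)$ and $M(U(X))\le M(x)$, and $U(X)$ ranges within $[U(x),x]$. This gives the bound on $C$.

The visits that start at level at most $x$ and end above $x$ have mass $M(x)B(x)+C(x)$. The two terms correspond to $v>x$ and $v\le x$. For $x<\xi$ we therefore have $M=1+\delta(M-MB-C)$, which is (6).

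(c) For $x<w$, let $X_x\ge x$ solve $U(X_x)=x$. The density of $v$ is
$$-B'(x)=\mathbb E[f(\tau(X_x))\,\omega(X_x)\,\mathbb 1\{x<w\}]\le f_1\omega(x).\tag{10}$$
Since $S(\xi)=s>0$, a positive mass of sellers have $w>\xi$. Thus $B(\xi)>0$, and $B$ is strictly decreasing on $[0,\xi]$. Above $\xi$ we have $-B'\le f_1$, so $s=\int_\xi^\infty B\ge B(\xi)^2/(2f_1)$. The claims follow from $\omega=1+NB$.

(d) We have $S(x)=\mathbb E\int(U-x)^+\omega\,dU$, and $\omega(X)=1$ whenever $U(X)>\xi$. □

### Proof of Theorem 2

Let $\mathcal M$ be the set of Lipschitz functions on $[0,1]$ with $M(0)=1$ and $0\le M'(x)\le Nf_1e^{Nf_1x}$. Let $\Delta(\mathcal U)$ be the probability measures on $\mathcal U$. The product $\mathcal P\times\mathcal M\times\Delta(\mathcal U)$ is convex, and it is compact under uniform and weak convergence.

Given $(\phi,M,\mu)$, define
$$S(x)=\mathbb E_\mu\int_0^{\bar x}(U-x)^+f(\tau)\,\omega\,dU,$$
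and define $\xi$ from $S$ as before. Put
$$\hat\phi(z)=(1-\delta)z+\delta\max\{z,\ \phi(z)+S(\phi(z)-\phi(0))-s\},$$
$$\hat M(x)=1+N\,\mathbb E_\mu\int_0^{x\wedge\xi}f(\tau)M(U)\,dU.$$
The function $x+S(x)$ is convex with slopes in $[0,1]$, and $S(\bar x)=0$. Hence $\hat\phi\in\mathcal P$. Also $\hat M\in\mathcal M$.

We check continuity, extending $\omega$ by zero beyond $\bar x$. Uniform convergence of $\phi$ implies $L^1$ convergence of $\omega$, by convexity and boundedness. Uniform convergence of $U$ implies weak-* convergence of $U'$ in $L^\infty$. It follows that $\tau$, $p$, $S$ and the revenue (3) are jointly continuous in their arguments. The function $S$ is strictly decreasing where it is positive, and $s>0$. Hence $\xi$, $\hat\phi$ and $\hat M$ are continuous too.

Map $(\phi,M,\mu)$ to all triples $(\hat\phi,\hat M,\hat\mu)$ with $\hat\mu$ supported on the maximizers of (3). This correspondence has a closed graph and nonempty convex values. It has a fixed point by the Kakutani–Fan–Glicksberg theorem.

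At the fixed point, turn the schedules into menus using Theorem 1(a). Then $\phi$ solves (1). The true traffic is a multiple of $M$, since by Gronwall's inequality (5) determines traffic from its value at zero. The menus therefore form an equilibrium.

Finally, let $F$ be uniform and suppose $\xi=0$. Then $\phi(z)=z$ and $M\equiv1$. Theorem 1(c) gives $w=1/2$, and Lemma 2(d) gives $S(0)=1/8$. So $\xi=0$ requires $s\ge1/8$. □

### Proof of Lemma 3

Let $T$ be the operator on the right side of (7). It is monotone. Since $(x-t)e^{t-x}\le1/e$, it is a contraction on each $C[0,b]$ under the norm $\sup e^{-x}|g(x)|$. This gives existence and uniqueness on every bounded interval.

Let $a_0(x)=x+x^2/4+x^3/32$. Choosing $t=x/2$ shows that $Ta_0\ge a_0$, so the iterates $T^na_0$ increase to $a$. The iterates and $a$ are convex, vanish at zero and have slope one there.

Call a function $g\ge a_0$ with these three properties *admissible* if $g+2$ is log-concave on $[0,t_1]$, where $g(t_1)=9$. The function $a_0$ is admissible because
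$$a_0'^2-(a_0+2)a_0''=\tfrac x8+\tfrac{x^2}8+\tfrac{x^3}{32}+\tfrac{3x^4}{1024}\ge0.$$

Let $g$ be admissible. On $[0,t_1]$, the derivative $g'$ is Lipschitz, $(g+2)g''\le g'^2$ and $g'\le1+g/2$. Put $\theta=g/(g+2)$ and $\Theta(t)=t+g/g'$. Then $\Theta'\in[2-\theta,2]$. Define
$$\hat g(x)=x+\max_{0\le t\le x\wedge t_1}(x-t)g(t).$$
At $x=\Theta(t)$ the maximizer is $t$. Therefore
$$\hat g(x)=t+\frac{g(1+g)}{g'},\qquad \hat g'(x)=1+g,\qquad \hat g''(x)=\frac{g'}{\Theta'},$$
with the right sides evaluated at $t$. It follows that
$$Q:=\frac{\hat g'^2}{\hat g''}-\hat g=\frac{1+g}{g'}\,[(1+g)\Theta'-g]-t\ \ge\ (1+\theta)(2+\theta)-t=2+\theta(3+\theta)-t.$$
We distinguish two cases.

- If $g(t)\le9/2$, then $\theta<0.7$. The function
$$\frac{1-\theta}{\theta}\,a_0(\theta(3+\theta))=\frac{96+8\theta-29\theta^2-40\theta^3-26\theta^4-8\theta^5-\theta^6}{32}$$
is concave for $\theta\ge0$ and exceeds $2$ at both $0$ and $0.7$. Hence $a_0(\theta(3+\theta))\ge2\theta/(1-\theta)=g(t)\ge a_0(t)$. This gives $Q\ge2$.
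- If $9/2\le g(t)\le9$, then $\theta(3+\theta)>2$. Also $t<4$, because $a_0(4)=10$. This gives $Q>0$.

Thus $\hat g$ is log-concave on $[0,\Theta(t_1)]$. Moreover, $\hat g+2$ is log-concave up to the point where $\hat g'=11/2$, and at that point $\hat g\ge2\hat g'-2=9$.

We have $Tg=\hat g$ on $[0,t_1]$. If $Tg\ge g$, then $Tg$ reaches $9$ within this interval and so is admissible. By induction all the iterates are admissible, and hence so is their limit $a$.

Now take $g=a$ and $x^*=\Theta(t_1)$. Then $\hat a=a$ on $[0,t_1]$. For $0<x\le x^*$, the function $(x-t)\hat a(t)$ is log-concave and is stationary at $\Theta^{-1}(x)\le t_1$. That point is its global maximizer. Hence $\hat a$ solves (7) on $[0,x^*]$, and $\hat a=a$ there by uniqueness.

Finally, $a'(x^*)=10$. The bound $a\le2(e^{t/2}-1)$ on $[0,t_1]$ gives $t_1>3$. Since $a'(t_1)\le11/2$, we get $a(x^*)=t_1+90/a'(t_1)>19$. □

### Proof of Theorem 3

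For $\eta\in[0,x^*/N]$, let $M_\eta(x)=a'(N(x\wedge\eta))$, with associated functions $A_\eta$ and $\rho_\eta$. By Lemma 3, $\rho_\eta$ is nondecreasing, so $D=\rho_\eta(U)$ defines a schedule $U_\eta$. The same lemma gives
$$M_\eta=1+NA_\eta(U_\eta)\quad\text{on }[0,\eta].\tag{11}$$

Let all sellers use $U_\eta$, and compute $\hat\phi$ and $\xi$ as in the proof of Theorem 2. The map $(\phi,\eta)\mapsto(\hat\phi,\ \xi\wedge(x^*/N))$ is continuous, so it has a fixed point by Schauder's theorem. There $\phi$ solves (1) and $\eta\le\xi$. By (5) and (11), the true traffic is $M(0)M_\eta$ on $[0,\eta]$.

Suppose $\eta<\xi$, so that $\eta=x^*/N$. Lemma 2(d) gives $w=\xi+\sigma$, and hence $\omega(\eta)\ge1+N\sigma$. Since $\omega\ge1$, $M(0)\ge1$ and $w>\eta$,
$$NC(\eta)\ge N[A(\eta)-A(U_\eta(\eta))]\ge a(x^*)-9>10.$$
Equation (6) now gives $1+N>10(1+N\sigma)+10$. This contradicts $N(1-10\sigma)\le19$.

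Therefore $\eta=\xi$, and $M=M(0)M_\eta$ everywhere. Theorem 1(b) shows that $U_\eta$ is optimal, and Theorem 2 gives $\xi>0$. For $X\ge\xi$, the total price is $D(X)+p(X)=D(\bar x)=\rho(w)=\rho(\xi)+\sigma$. □

### Proof of Proposition 1

A posted price $p$ has the schedule $U=X\wedge w$, where $Z(w)=1-p$. In particular $C=0$.

If $\xi=0$ in equilibrium, then $p$ maximizes $p(1-F(p))$ and $\mathbb E(u-p)^+\le s$. This is impossible for small $s$, and for $s<1/8$ when $F$ is uniform. Hence $\xi>0$ in both parts.

(a) A common price $p$ induces a positive threshold $\xi=k$ exactly when $p<1-\sigma$. Then $w=k+\sigma$. On $[0,k]$, equations (5) and (10) give
$$M(x)=M(0)e^{Nx},\qquad \omega(x)=(1+N\sigma)e^{N(k-x)}.$$
Thus $\phi(0)=\int_0^k(\omega-1)=\beta(k)$. The price and the threshold determine each other through $1-p=\sigma+k+\beta(k)$.

The price $1-Z(t)$ earns $(1-Z(t))A(t)$. Its derivative in $t$ has the sign of $1-Z(t)-\omega(t)\rho(t)$. For $t>k$ this expression is strictly decreasing. It vanishes at $w$ exactly when $p=\sigma+h(k)$, that is, when $\alpha(k)+\beta(k)=1$. The last equation has a unique positive root because $2\sigma<1$.

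At that root, for $t<k$, the expression equals $\sigma+(\omega(t)e^{-Nt}-e^{-Nk})/N$, which is positive. So the stationary point is the global maximum.

(b) Sales at price $p$ are $\int f(u)q(u-p)\,du$. Here $q(y)=M(\phi(y)-\phi(0))\phi'(y)$ for $y>0$ and $q(y)=0$ otherwise. The function $q$ is nondecreasing, and equilibrium sales are at most one.

Cutting the price by $\varepsilon$ raises sales by at least $f_0\varepsilon q(1-p^\circ)=f_0\varepsilon M(\xi)$. Optimality therefore requires $p^\circ f_0M(\xi)\le1$. By (6), $M(\xi)=(1+N)/\omega(\xi)$, and Lemma 2(c) completes the proof. □

### Proof of Theorem 4

By Theorem 2, $\xi>0$. By Lemma 2(c), the support of $\nu$ contains $(0,\xi]$ as well as $\bar x$. Since $M'\le NM$ and $M$ is constant above $\xi$,
$$\rho(x)\ge\ell(x):=h(x\wedge\xi)+(x-\xi)^+.$$
Theorem 1(c) gives $D\ge\ell(U)$ on that support. In particular, $D(X)>0$ for all $X>0$. It also gives $w\le w_0$, where $w_0+\ell(w_0)=\bar x$. Lemma 2(d) then implies $w_0\ge\xi+\sigma$, so
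$$\bar x\ge\alpha(\xi).\tag{12}$$

*Consumer surplus.* Deposits are positive, so $X_x>x$ and the inequality in (10) is strict on $(0,\xi)$. Hence $\omega(x)<(1+N\sigma)e^{N(\xi-x)}$ there, and
$$\phi(0)=\int_0^\xi(\omega-1)<\beta(\xi).$$
If $\xi\le k$, this gives $\phi(0)<\beta(k)$. If $\xi>k$, then (12) gives $\phi(0)\le1-\alpha(\xi)<\beta(k)$. By (8), consumer surplus in either market is
$$\phi(0)+S(0)=s+(1+1/N)\phi(0).\tag{13}$$
It is therefore strictly lower with options. We have also shown that $\bar x>\alpha(k)$.

*Prices.* Since $\omega\ge1$,
$$D(X)+p(X)\ge D(\bar x)\ge\bar x-w_0=\tfrac12\,(\bar x-\xi+h(\xi))=:P_0.$$
If $\xi>k$, then (12) gives $P_0\ge\sigma+h(\xi)>p^\circ$. If $\xi\le k$, we use $\bar x>\alpha(k)$ and the fact that $h(x)-x$ is decreasing. This gives $P_0>\frac12(\alpha(k)-k+h(k))=p^\circ$.

*Total surplus.* Let $W(P)$ be the optimal value of search with free recall and no payments, under the same deadline and cost, when each visit yields the prize $u\mathbb 1\{u>P\}$.

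Since $\phi$ has slope at most one, a customer signs only if $u>D+p\ge P_0$. Total surplus with options is therefore at most $W(P_0)$. Moreover $W(P_0)<W(p^\circ)$. Indeed, with positive probability the first valuation lies in $(p^\circ,P_0)$ and the deadline arrives at once.

By the argument for (8), an optimal rule for $W(p^\circ)$ stops once the best prize reaches $1-\sigma>p^\circ$. The posted-price equilibrium follows exactly this rule, so its total surplus is $W(p^\circ)$. □

### Proof of Theorem 5

(a) The posted-price bound follows from Proposition 1(b).

For options, let $r=Z(\xi)$, so that $\phi(0)\le\phi(r)=r$. If $r\le1/2$, every first-time visitor with $u>3/4$ accepts an exploding offer at price $1/4$. Then $\Pi\ge f_0/16$, which is more than enough.

Assume $r>1/2$. By Lemma 2(c), $\omega(\xi)=O(1)$ and
$$\frac12<\int_0^\xi\omega\le\omega(\xi)\,\frac{e^{Nf_1\xi}-1}{Nf_1}.$$
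Hence $Nf_1\xi\ge\ln N-O(1)$.

Consider an exploding offer at price $d=1/(Nf_1)$. Its schedule is $(X-d)^+$. Since $M(X-d)\ge M(X)/e$, formula (3) gives
$$\Pi\ge\frac{f_0}{ef_1N}\int_d^\xi\omega M.$$
Profit also covers deposit revenue, so $\Pi\ge\int_d^\xi C$. Combining these two bounds with (6) yields $(1+ef_1/f_0)\Pi\ge\xi-d$. This proves the claim.

(b) We first rescale. Multiply all levels, deposits and strikes by $N$, divide $M$ by $M(0)$, and recompute $A$, $\rho$ and $C$ from their definitions. We keep the same symbols. Put $\Omega=\omega(0)$ and $c=N\sigma=O(1)$. Lemma 2 becomes
$$M=1+\mathbb EA(U)\ \text{ on }[0,\xi],\qquad \omega M+C=\Omega\ \text{ on }[0,\xi),\qquad C\le\omega M\,\mathbb ED.\tag{14}$$
We also have $\mathbb E[((w-\xi)^+)^2]=c^2$, $\omega(\xi)\le1+c$ and $\int_0^{\bar x}\omega=N$. Profit is
$$\Pi=\frac{1+N}{N^2}\cdot\frac R\Omega,\qquad R=\mathbb E\int DA(U)\,d\nu.\tag{15}$$
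The argument rests on a bound that is uniform over all equilibria.

**Lemma A1.** *In these units, $\rho\le K:=101$ on $[0,\xi]$.*

Proof: See Appendix B. □

*Step 1: orders of magnitude.* Apply Theorem 1(c) with $\ell_+$ equal to the running maximum of $\rho$. It gives $D\le K$ on $[0,\xi]$, and $\bar x-w\le K+(w-\xi)^+$. Some optimal schedule has $w\le\xi+c$. Hence $\bar x=\xi+O(1)$, and deposits are uniformly bounded on $[0,\bar x]$.

By (14),
$$\frac{\Omega}{1+K}\le\omega M\le\Omega\quad\text{on }[0,\xi].$$
Since $M=A'\ge A/K$ and $M\ge1$, the integral $\int_0^\xi1/M$ is bounded. Thus $N=\int_0^{\bar x}\omega=O(\Omega)$, while $\Omega\le1+N$. It follows that $M(\xi)$ is of order $N$. So is $A(\xi)$, because $M-1\le A\le KM$. Finally, $M(\xi)\le e^\xi$ shows that $\xi\to\infty$.

Define the measure $d\pi=A\,d\nu/\Omega$. We have $\omega A=O(\Omega)$ on $[0,\bar x]$, so $\pi([\xi,\bar x])=O(1)$. For $0\le x<y\le\xi$, integration by parts gives
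$$\pi([x,y))=\frac1\Omega\int_x^y\omega M+O(1).\tag{16}$$
The mass of a long interval is therefore comparable to its length.

*Step 2: traffic is locally exponential.* For $x\le\xi$, let $L(x)$ be the unique root of
$$L=\mathbb Ee^{-LD(x)}.$$
Then $1/K\le L\le1$, and $0\le L(x)-L(y)\le\mathbb E[D(y)-D(x)]$ for $x<y$.

Cut $[0,\xi]$ into $\lceil\sqrt\xi\rceil$ equal blocks. Discard the two end blocks. Also discard each block over which $\mathbb ED$ rises by more than $\xi^{-1/4}$, together with its neighbors. Call the remaining points *good*. Only $O(\xi^{1/4})$ blocks are discarded, so their total length and $\pi$-mass are $o(\xi)$.

We claim that, uniformly over good $x$ and bounded $y$,
$$A(x+y)/A(x)=e^{L(x)y}+o(1).\tag{17}$$
Take any sequence of good points $x_n$ along the sequence of markets, and put $g_n(y)=A(x_n+y)/A(x_n)$. On any fixed bounded interval, the logarithmic derivative of $g_n$ eventually lies in $[1/K,2]$. By (14),
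$$g_n'(y)=1/A(x_n)+\mathbb E\,g_n(y-D(x_n+y)).$$
Along a subsequence, $g_n\to g$ locally uniformly and $D(x_n)$ converges in law to some $D_\infty\in[0,K]$. Goodness gives $\mathbb E|D(x_n+y)-D(x_n)|\to0$. Hence $g'(y)=\mathbb Eg(y-D_\infty)$, with $g>0$, $g(0)=1$ and $g(-\infty)=0$. Integrating,
$$g(y)=\int_0^\infty g(y-t)\,\mathbb P(D_\infty\le t)\,dt.$$

We use the following case of the theorem of Lau and Rao (1982). Let $\kappa\ge0$ be locally integrable. If a continuous positive function $G$ on $[0,\infty)$ satisfies $G(y)=\int_0^\infty G(y+t)\kappa(t)\,dt$, then $G(y)=G(0)e^{-Ly}$, where $\int_0^\infty e^{-Lt}\kappa(t)\,dt=1$.

Apply it to $G(y)=g(y_0-y)$ for each $y_0$. We obtain $g(y)=e^{Ly}$ with $L=\mathbb Ee^{-LD_\infty}$, so that $L=\lim L(x_n)$. This proves (17).

*Step 3: deposits approach $e$.* By (17), any schedule with uniformly bounded deposits earns
$$\Omega\left[\int_{\rm good}De^{-LD}\,d\pi+o(\xi)\right].\tag{18}$$
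Let $\gamma(x)=1/L(x\wedge\xi)$ for $x>0$, and $\gamma(x)=0$ for $x\le0$. Consider the deviation
$$\tilde D(X)=\inf_{t\ge0}\{t+\gamma(X-t)\}.$$
This function is nondecreasing, 1-Lipschitz and zero at zero, so it defines a schedule. It lies between $\gamma(X-K)$ and $\gamma(X)$. Hence $\tilde D=1/L+o(1)$ at good points. Since the deviation is not profitable,
$$\mathbb E\int_{\rm good}\left[\frac1{eL}-De^{-LD}\right]d\pi\le o(\xi).$$
The integrand is nonnegative and vanishes only at $LD=1$. The pair $(L,D)$ stays in a compact set. So $LD\to1$ in probability when we draw a seller at random and draw $X$ from $\pi$, normalized on the good points. The definition of $L$ then gives $L\to1/e$ and $D\to e$ in probability.

Because $L$ is monotone, (16) implies that $L\to1/e$ uniformly on $[\varepsilon\xi,(1-\varepsilon)\xi]$ for every $\varepsilon>0$. Sum the increments of $\ln A$ over unit intervals starting from $1$. They are bounded, and (17) applies to all but $o(\xi)$ of them. This gives $\ln A(\xi)=\xi/e+o(\xi)$. By Step 1,
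$$\xi\sim e\ln N.$$

*Step 4: accounting.* We compute $R$ in two ways. Since $De^{-LD}\to1$ in probability, (16) and (18) give
$$R=\int_0^\xi\omega M+o(\Omega\xi).$$
On the other hand, strike revenue is $\mathbb E\int\omega A(U)\,dD=O(\Omega)$. Deposit revenue is $\int_0^{\bar x}C$. By (14),
$$R=\Omega\xi-\int_0^\xi\omega M+O(\Omega).$$
Adding the two expressions gives $R\sim\Omega\xi/2$. Then (15) gives $\Pi\sim(e/2)(\ln N)/N$.

In the original units, strike revenue is $O(1/N)$. So is the deposit on the one contract that a customer may exercise. All remaining profit consists of forfeited deposits. The expected number of contracts signed is
$$\frac{1+N}{N\Omega}\,\mathbb E\int A(U)\,d\nu\ \sim\ \mathbb E\int_{\rm good}e^{-LD}\,d\pi\ \sim\ \frac{\xi}{2e}\ \sim\ \frac12\ln N.$$

By (13), consumer surplus is $s+(1+1/N)(1-\bar x/N)$. This equals $1-(e+o(1))(\ln N)/N$.

Under posted prices, $\alpha(k)+\beta(k)=1$ gives $Nk=\ln N+O(1)$. Hence $1-\phi(0)=\alpha(k)\sim(\ln N)/N$, and (13) gives the stated rate. Adding profit to consumer surplus gives the last row of the table. □

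## B. Proof of Auxiliary Results

### Proof of Lemma A1

For $y\le\xi$, convexity gives $A(y)\le A(U(y))+D(y)M(y)$. Averaging over sellers and using (14),
$$\rho(y)\le1+\mathbb ED(y).\tag{19}$$

Let $\rho^*$ be the running maximum of $\rho$. Let $x$ maximize $\rho$ on $[0,\xi]$, and put $m=\rho(x)$. Define $t$ and $d$ by
$$x=t+d,\qquad d=\rho^*(t).$$
Then $d\le m$. Also $d\le t$, since $\rho(y)\le y$ for all $y$.

The point $x$ lies in the support of $\nu$. Theorem 1(c) therefore gives $U(x)\ge t$, that is, $D(x)\le d$, for almost every seller. By (19) and the monotonicity of $\mathbb ED$,
$$m\le1+d,\qquad d\le1+\mathbb ED(t).$$
So $Y=d-D(t)$ lies in $[0,d]$ and has mean at most one. We also have $M(x)\ge1+A(t)\ge1+d$.

Take $y\in[t,x]$. Then $U(y)\le y-d+Y$. Convexity of $A$ and (14) give
$$M(y)\le1+A(y-d)+A(y)/d.$$
Since $A'/A\ge1/m$ on $(0,x]$,
$$A(y-d)\le e^{-(x-y)/m}A(t)\le e^{-(x-y)/m}M(x),\qquad A(y)\le e^{-(x-y)/m}\,mM(x).$$
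Therefore
$$\frac{M(y)}{M(x)}\le\frac1{1+d}+\Big(1+\frac md\Big)e^{-(x-y)/m}.$$

Suppose $d>100$. For $x-y\ge0.9d$, the right side is at most $0.01+2.01e^{-0.89}<0.9$. For the other $y\in[t,x]$ we have $M(y)\le M(x)$. It follows that
$$mM(x)=A(t)+\int_t^xM\le(1+0.99d)M(x)<dM(x).$$
This contradicts $m\ge d$. Hence $d\le100$ and $m\le101$. □
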